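# A Short Proof of the Limit Theorem for Topological Voting in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Topological voting selects, among several candidates, the one with the smallest total distance to the others. Nguyen and Le considered i.i.d. real candidates with finite variance and a positive, continuous and bounded density near the mean. They stated that, for the squared distance, the winner obeys the same strong law and central limit theorem as the average. In this paper, we give a short proof of their result, which needs only a positive lower bound on the density near the mean. Besides the two classical limit theorems for the average, it uses a single estimate: the probability that one non-random interval contains no candidate.

## 1. Introduction

Several annotations of an image can be combined by averaging them, or by electing one of them. An elected annotation keeps a plausible shape, which an average may lose. It is then natural to ask whether this advantage is paid for in accuracy.

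Nguyen and Le [1] studied this question for the rule that they call topological voting. Their theoretical result [1, Proposition 1] concerns i.i.d. real candidates with finite variance and a positive, continuous and bounded density near the mean, compared by the squared distance. It says that the winner is the candidate closest to the average, that it converges almost surely to the mean, and that it has the same Gaussian fluctuations as the average.

In statistics, the winner is called a medoid. Its consistency has been studied in metric spaces: almost sure results are given in [2], and convergence in probability under compactness assumptions in [3,4]. For the Gaussian limit, the only earlier argument that we know is the one in [1]. It estimates the distance from the average to the nearest candidate, which is delicate because the average depends on the candidates. Bounds on maximal spacings, of the kind studied in [5,6], offer another way to estimate this distance.

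In this paper, we obtain the Gaussian limit without estimating that distance. Our starting point is that **no candidate lies strictly between the winner and the average**. The two therefore cannot be on opposite sides of an interval that contains a candidate, and this compares their distribution functions directly.

The tools are classical. The first step is Huygens' identity for sums of squares. The second compares the winner with a candidate close to the target, as in [2,3]. The third uses the sandwich from the textbook proof of Slutsky's lemma. Comparing two statistics across fixed levels is also the device of Ghosh [7] for sample quantiles. Our contribution is to notice that, for topological voting, the error in this sandwich is at most the probability that one interval is empty.

Section 2 recalls the voting methods. Section 3 contains the proof, a comparison with the other arguments, and a two-dimensional example. Section 4 concludes.

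## 2. The Topological Voting Method

Let $S_1,S_2,\dots$ be i.i.d. real random variables, the candidates, with mean $\theta$ and variance $\sigma^2\in(0,\infty)$.

### 2.1. Arithmetical Voting

Arithmetical voting returns the average
$$\Sigma_n=\frac1n\sum_{i=1}^n S_i .$$
We use two classical facts about it [8]:

(i) *Strong law of large numbers:* $\Sigma_n\to\theta$ almost surely.

(ii) *Central limit theorem:* for every real $x$,
$$F_n(x):=P\big(\sqrt n\,(\Sigma_n-\theta)\le x\big)\longrightarrow\Phi(x/\sigma),$$
where $\Phi$ is the standard normal distribution function.

### 2.2. Topological Voting: Simplest Version

With the squared distance, as in [1, Section 6.1], topological voting returns
$$Y_n=\operatorname*{arg\,min}_{x\in\{S_1,\dots,S_n\}}\ \sum_{j=1}^n (x-S_j)^2 .$$
Ties may be broken by any measurable rule.

## 3. Why Does the Winner Behave Like the Average?

### 3.1. One Dimension Case

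We assume that there are $c,\delta>0$ such that
$$P(S_1\in I)\ge c\,|I|\quad\text{for every interval } I\subset U:=[\theta-\delta,\theta+\delta], \tag{1}$$
where $|I|$ is the length of $I$. This is weaker than the assumption in [1]: if the candidates have, near $\theta$, a positive and continuous density $f$, then (1) holds with $c=f(\theta)/2$ and a small $\delta$.

By independence, every non-random interval $I\subset U$ satisfies
$$P(\text{none of } S_1,\dots,S_n \text{ lies in } I)\le(1-c|I|)^n\le e^{-cn|I|}. \tag{2}$$

The following is Proposition 1 of [1] under assumption (1). There, the third statement is phrased in the same words as the central limit theorem for $\Sigma_n$. We write out the normalization.

**Proposition 1.** *Let $S_1,S_2,\dots$ be i.i.d. real random variables with mean $\theta$ and finite variance $\sigma^2$, satisfying (1). Then:*

1. *$Y_n=\operatorname*{arg\,min}_{x\in\{S_1,\dots,S_n\}}|x-\Sigma_n|$, that is, the two minimization problems have the same solutions.*
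2. *$Y_n\to\theta$ almost surely.*
3. *$\sqrt n\,(Y_n-\theta)$ converges in distribution to $N(0,\sigma^2)$.*

**Proof.**

**1.** Since $\sum_j(S_j-\Sigma_n)=0$, we have
$$\sum_{j=1}^n(x-S_j)^2=n(x-\Sigma_n)^2+\sum_{j=1}^n(S_j-\Sigma_n)^2,$$
and the last sum does not depend on $x$.

**2.** Letting $n\to\infty$ in (2), for each interval $I=(\theta,\theta+\delta/m)$ with $m=1,2,\dots$, shows that $\inf_k|S_k-\theta|=0$ almost surely. By statement 1, $|Y_n-\Sigma_n|\le|S_k-\Sigma_n|$ whenever $n\ge k$. Almost surely $\Sigma_n\to\theta$, so
$$\limsup_{n\to\infty}|Y_n-\Sigma_n|\le\inf_k|S_k-\theta|=0,$$
and $Y_n\to\theta$ as well.

**3.** Let $G_n(x)=P\big(\sqrt n\,(Y_n-\theta)\le x\big)$. Fix $a<b$, and take $n$ so large that
$$I_n=\big(\theta+a/\sqrt n,\ \theta+b/\sqrt n\big)\subset U .$$
Suppose that one of $\sqrt n\,(Y_n-\theta)$ and $\sqrt n\,(\Sigma_n-\theta)$ is at most $a$ and the other exceeds $b$. Then $I_n$ lies between $Y_n$ and $\Sigma_n$, so its points are all closer to $\Sigma_n$ than $Y_n$ is. By statement 1, it contains none of $S_1,\dots,S_n$. By (2), this has probability at most $e^{-c(b-a)\sqrt n}$.

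Taking $(a,b)=(x-\varepsilon,x)$ and then $(a,b)=(x,x+\varepsilon)$, we obtain for large $n$
$$F_n(x-\varepsilon)-e^{-c\varepsilon\sqrt n}\ \le\ G_n(x)\ \le\ F_n(x+\varepsilon)+e^{-c\varepsilon\sqrt n}. \tag{3}$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$. The central limit theorem and the continuity of $\Phi$ give $G_n(x)\to\Phi(x/\sigma)$. □

### 3.2. Comparison of Proofs

**The original argument.** In [1], statement 1 is obtained from a table of variations and a symmetry computation. Statement 2 uses a summable tail bound, and statement 3 uses an integral against the density of $\Sigma_n$. None of these is needed above. This also removes two steps that are not valid as written:

(i) The proof of statement 2 in [1] deduces an exponentially small bound on $P(|\Sigma_n-\theta|\ge\varepsilon/2)$ from the central limit theorem. Such a bound can fail. For Student's law with three degrees of freedom, symmetry gives $P(\Sigma_n\ge\varepsilon)\ge\frac12P(S_1\ge n\varepsilon)$, and the right-hand side is of order $n^{-3}$.

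(ii) Formula (13) of [1] treats the candidates as independent, with their original density, given $\Sigma_n=t$. Under this condition, however, their sum is fixed.

In our proof, independence enters only through (2) and the two classical theorems. Since the interval in (2) is not random, the dependence between the average and the candidates plays no role.

**The route through maximal spacings.** A standard way to repair the original argument is to control all the gaps near $\theta$ at once, by a covering argument such as that of [3, Lemma 1]. Sharp results on the largest gap are given in [5,6].

Take $0<\alpha<\beta<1$, and cut $U$ into $m=\lceil n^\beta\rceil$ equal cells. By (2), the probability that some cell is empty is at most $m\,e^{-2c\delta n/m}$, which is summable in $n$. By the Borel–Cantelli lemma and the strong law, almost surely, for all large $n$, every cell is occupied and $\Sigma_n\in U$. Then $|Y_n-\Sigma_n|\le2\delta n^{-\beta}$, so
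$$n^\alpha(Y_n-\Sigma_n)\to0\quad\text{almost surely, for every } 0<\alpha<1. \tag{4}$$
This confirms the auxiliary estimate that is asserted, in probability, inside the proof in [1]. Statement 3 would follow from (4) with $\alpha=1/2$ and Slutsky's lemma.

That route needs (2), an auxiliary scale, a partition, a union bound, and finally Slutsky's lemma, whose usual proof is itself a sandwich of the form (3). The proof in Section 3.1 goes from (2) straight to the sandwich and omits everything in between.

### 3.3. Two Dimension Case

For the squared Euclidean distance in $\mathbb R^d$, the proof of statement 1 is unchanged. The proof of statement 2 works with balls in place of intervals, provided that the mean $\theta$ exists and every ball centered at $\theta$ has positive probability.

The proof of statement 3 uses the order of the real line, and the statement itself can fail in the plane. Let the candidates be uniform on the unit disc, so that $\theta=0$ and the covariance matrix is $\frac14\mathrm{Id}$. Since $Y_n$ is one of the candidates, for $r>0$ and $n>r^2$ we have
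$$P\big(\sqrt n\,\|Y_n\|>r\big)\ge P\Big(\min_{i\le n}\|S_i\|>r/\sqrt n\Big)=\Big(1-\frac{r^2}{n}\Big)^n\longrightarrow e^{-r^2}.$$
On the other hand, $\sqrt n\,\Sigma_n$ converges in distribution to $N(0,\frac14\mathrm{Id})$, so $P(\sqrt n\,\|\Sigma_n\|>r)\to e^{-2r^2}<e^{-r^2}$. The two voting methods therefore do not share a limit law, although the density is constant near the mean.

## 4. Conclusions and Future Work

We have proved all three statements of [1, Proposition 1], for i.i.d. real candidates with finite variance and the squared distance, under the weaker local assumption (1). The proof combines the classical limit theorems for the average with one identity and one bound on the probability of an empty interval.

The example of the disc shows that an extension of the third statement to several dimensions must take a different form. The local and hybrid voting methods of [1], and voting with the Jaccard distance, are not covered here and are natural subjects for further study.

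## References

1. Nguyen, N.T.T.; Le, P.B. Topological Voting Method for Image Segmentation. *J. Imaging* **2022**, *8*, 16.
2. Evans, S.N.; Jaffe, A.Q. Limit Theorems for Fréchet Mean Sets. *arXiv* **2020**, arXiv:2012.12859.
3. Arias-Castro, E.; Jiang, H. On the Consistency of Metric and Non-Metric K-medoids. *arXiv* **2020**, arXiv:2010.09906.
4. Bulté, M.; Sørensen, H. Medoid Splits for Efficient Random Forests in Metric Spaces. *arXiv* **2023**, arXiv:2306.17031.
5. Devroye, L. Laws of the Iterated Logarithm for Order Statistics of Uniform Spacings. *Ann. Probab.* **1981**, *9*, 860–867.
6. Deheuvels, P. Strong Limit Theorems for Maximal Spacings from a General Univariate Distribution. *Ann. Probab.* **1984**, *12*, 1181–1193.
7. Ghosh, J.K. A New Proof of the Bahadur Representation of Quantiles and an Application. *Ann. Math. Statist.* **1971**, *42*, 1957–1961.
8. Billingsley, P. *Probability and Measure*, 3rd ed.; Wiley: New York, NY, USA, 1995; Theorems 22.1 and 27.1.
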